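# Counting LTL and CTL\* Can Be Model-Checked up to Any Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal logics with Boolean combinations of linear counting constraints have an undecidable model-checking problem once subtraction is allowed. We show that the problem becomes solvable if each constraint may be missed by an arbitrarily small fixed fraction of the length of the segment on which it is evaluated. Given a finite Kripke structure, a counting CTL\* formula and a rational $\varepsilon>0$, our algorithm establishes either that the formula fails or that it holds with tolerance $\varepsilon$. Nesting, coefficients and Boolean connectives are unrestricted. The same holds for the satisfiability of linear-time formulas. The proof yields an approximate small-model theorem for monadic second-order logic over finite words, extended with linear constraints on the numbers of letters in intervals. For that logic, a tolerance of $n^\nu$ on intervals of length $n$, with $\nu<1$, leaves satisfiability undecidable.

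## 1. Introduction

Model checking decides whether a finite transition system meets a specification, usually written in a temporal logic such as LTL, CTL or CTL\*. These logics describe the order of events. Many requirements also concern their number: an error rate must stay low, or two clients must be served about equally often.

Laroussinie, Meyer and Petonnet [LMP13] express such requirements by attaching counting constraints to the modalities of CTL. For instance, $\mathsf{EF}_{[100\,\sharp\mathtt{error}-\sharp\top<0]}P$ asks for a path to $P$ with an error rate below one percent. They show that model checking is polynomial with one constraint per modality and coefficients $\pm1$, and undecidable with Boolean combinations of such constraints. In linear time, subtraction also leads to undecidability [LMP10].

These undecidability proofs compare arbitrarily large counts to the last unit. A specification about a rate of one percent seldom depends on such precision. We therefore ask what happens when a constraint evaluated on $n$ steps may be missed by $\theta n$. Write $\varphi^\theta$ for the formula $\varphi$ relaxed in this way. For arbitrary rationals $\theta<\theta'$ we prove the following.

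- For counting CTL\* over finite Kripke structures, an algorithm establishes either that $\varphi^\theta$ fails or that $\varphi^{\theta'}$ holds (Theorem 6.2). The same is true for the satisfiability of counting LTL over infinite words (Theorem 6.1).
- For monadic second-order logic (MSO) over finite words, with constraints on the numbers of letters in intervals, if $\varphi^\theta$ has a model then $\varphi^{\theta'}$ has one of computably bounded length (Theorem 5.2).
- For this last logic, no tolerance $n^\nu$ with $\nu<1$ gives decidability (Theorem 5.3).

Only the counting constraints are relaxed. The transitions of the system and the qualitative part of the formula are respected exactly.

The difficulty is that nested modalities constrain all intervals of a run, at unboundedly many scales. Our proof has three steps. First, frequencies change significantly at only a few scales on average, so a sparse family of measurements certifies the frequency of every interval. Second, a word with such measurements can be stretched by a factor that varies slowly with the scale. This leaves only $(\log s)^{O(1)}$ essentially different factors in a word of length $2^s$. Third, we rebuild the word from a shortest factor of each kind, and repeat with summable errors.

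Several lines of work are related. Undecidability is known for linear-time logics with Presburger constraints [BEH95], frequencies [BDL12, BM21] and accumulated values [BCHK14], and for MSO with cardinalities [KR03]. Decidability has been obtained by restricting the formulas [BEH95, BCHK14, KR03] or by requiring the structure to be flat [DHL+17]. The approximation problems shown undecidable for averaging LTL in [BMM14] ask whether a value lies in a prescribed interval, so unlike ours they leave no gap. Trading exactness for decidability is familiar from real-time logic [AFH96], hybrid systems [Frä99, AB01, BB23], real arithmetic [GAC12] and distance automata [CD13], although it does not always succeed [HR00]. We borrow stopping times, Carleson packing and shifted dyadic grids from harmonic analysis (see [Gar81] for the first two). We also use the composition method for MSO [CE12] and a balancing theorem of Bárány and Grinberg [BG81].

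Section 2 defines the logics. Section 3 introduces the sparse measurements, and Section 4 proves the main combinatorial theorem. Sections 5 and 6 apply it to satisfiability and model checking.

## 2. Definitions

### 2.1. Models

A *Kripke structure* is a finite directed graph in which every state has a successor and is labelled by a set of atomic propositions. A *run* is an infinite path.

Finite words are nonempty. For a word or an interval of positions $I$, we write $W(I)$ for its Parikh vector and $\operatorname{freq}(I)=W(I)/|I|$ for its vector of letter frequencies. Norms are $\ell_1$-norms unless indicated, and logarithms are in base 2.

### 2.2. Counting logics

**Definition 2.1.** The formulas of $\mathsf{CCTL}^*_\pm$ are given by
$$\varphi ::= P\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U_{[C]}\,\varphi\mid\mathsf E\varphi,$$
where $C$ is a Boolean combination of constraints $\sum_i\alpha_i\,\sharp\varphi_i\ge c$, with $\alpha_i$ and $c$ rational. The fragment without $\mathsf E$ is $\mathsf{CLTL}_\pm$. *State formulas* are Boolean combinations of atomic propositions and formulas $\mathsf E\varphi$.

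The formula $\varphi\,\mathsf U_{[C]}\psi$ holds at position $i$ of a run if there is $j\ge i$ such that $\psi$ holds at $j$, $\varphi$ holds throughout $[i,j)$, and $C$ is true when each $\sharp\chi$ is the number of positions of $[i,j)$ satisfying $\chi$. The other operators and the abbreviations $\mathsf F,\mathsf G,\mathsf A$ are as usual. The logic $\mathsf{CCTL}_{\wedge\pm}$ of [LMP13] is a fragment of $\mathsf{CCTL}^*_\pm$.

**Definition 2.2.** The logic $\mathsf{MSO}^\sharp$ extends MSO over finite words on an alphabet $\Sigma$ with atoms $\sum_{a\in\Sigma}\alpha_a\,\sharp a[x,y]\ge c$. Here $\sharp a[x,y]$ counts the positions $z$ with $x\le z\le y$ that carry the letter $a$, and the constants are rational.

To define tolerances, we put formulas in *normal form*. We push negations down to the non-counting atoms, using dual operators and strict inequalities. In temporal formulas we also rewrite $\alpha\,\sharp\psi$ with $\alpha<0$ as $|\alpha|\,\sharp\neg\psi+\alpha\,\sharp\top$. Afterwards only the length $\sharp\top$ can have a negative coefficient.

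**Definition 2.3.** For rational $\theta$, the formula $\varphi^\theta$ is obtained from the normal form of $\varphi$ by adding $\theta$ times the length of the interval to the left-hand side of every counting constraint.

Thus $\varphi^0\equiv\varphi$, the formula $\varphi^\theta$ implies $\varphi^{\theta'}$ when $\theta\le\theta'$, and $(\neg\varphi)^\theta\equiv\neg(\varphi^{-\theta})$.

### 2.3. An example

The formula
$$\mathsf{AG}\bigl(\mathtt{start}\Rightarrow\mathsf F_{[\sharp\mathtt{ack}-0.9\,\sharp\mathtt{send}\ge0\ \wedge\ 0.01\,\sharp\top-\sharp\mathtt{error}\ge0]}\,\mathtt{done}\bigr)$$
requires every session to reach an end with both a good acknowledgement ratio and a low error rate. Unboundedly many sessions may overlap, each with its own counts. With tolerance $10^{-6}$, the error rate allowed in each session becomes $0.010001$.

## 3. From frequencies to gauges

We first remove the arithmetic from the logic.

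**Definition 3.1.** A *frequency sentence* is built by $\wedge$, $\vee$ and quantifiers from MSO atoms, their negations, and atoms "$x\le y$ and $\operatorname{freq}[x,y]\in A$", where $A$ is any set of vectors. Its *$\varepsilon$-relaxation* replaces each $A$ by the set of vectors within distance $\varepsilon$ of a member of $A$. A word $w'$ *$(q,\varepsilon)$-simulates* $w$ if it satisfies the $\varepsilon$-relaxation of every frequency sentence of quantifier rank at most $q$ that holds in $w$.

Simulations compose, and their errors add.

**Definition 3.2.** A *fragment* is a word with a finite set of *gauges*. Each gauge has a label from a finite set and four *markers* $m_0\le m_1\le m_2\le m_3$. A marker is a position or $\pm\infty$, and at least one is a position. A gauge is *open* if it has an infinite marker, and *closed* otherwise. Open gauges are numbered. A *system* is a fragment without open gauges.

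The *segments* of a gauge $g$ are $[m_0,m_1)$, $[m_1,m_2)$ and $[m_2,m_3)$. Its *trace* $\operatorname{tr}(g,X)$ in a fragment $X$ is the triple of their Parikh vectors. A closed gauge has *size* $|g|=m_3-m_0$ and *shape* $\operatorname{tr}(g,X)/|g|$. It *covers* the positions of $[m_0,m_3)$. The *cut* $x$ lies between positions $x-1$ and $x$, and $g$ *crosses* it if $g$ covers $x-1$.

An interval of a system defines a fragment: keep the gauges having a marker in it, and send their other markers to $\pm\infty$. We number first the open gauges crossing its left end, then the others. Each group is ordered by increasing size, with a fixed rule for ties.

A fragment is a logical structure whose elements are its positions and gauges. It has predicates for the order, letters, labels and markers, and a constant for each open gauge. Its *theory* is the set of MSO sentences of quantifier rank at most $q'$ that it satisfies, with $q'$ fixed below. We use two standard facts [CE12].

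- The number of theories with at most $r$ open gauges is computably bounded. For fixed $q'$, the bound is elementary in $r$ and in the numbers of letters and labels.
- Replacing an interval of a fragment by a fragment with the same theory, and attaching open gauges by number, preserves the theory of the whole. In the Ehrenfeucht–Fraïssé game, Duplicator plays the identity outside the interval and her winning strategy inside.

**Definition 3.3.** A system is *$K$-sparse* if, for every interval $I$ of integers:

- **(C)** the gauges contained in $I$ have total size at most $K|I|$;
- **(S)** at most $K$ gauges of size at least $|I|$ have a marker in $I$.

Given an original system and $\eta>0$, a closed gauge of another fragment is *faithful* if its shape is within $\eta$ of that of an original gauge with the same label.

**Proposition 3.4.** From $\Sigma,q,\varepsilon$ one can compute $\eta,K,q'$ and a label set with the following property. For every $w\in\Sigma^+$ there is a $K$-sparse system on $\star^{3|w|}w\,\star^{3|w|}$, where $\star$ is a new letter, such that every system with the same theory and only faithful gauges has underlying word in $\star^+w'\star^+$ for some $w'$ that $(q,\varepsilon)$-simulates $w$.

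For fixed $\Sigma$, the numbers $1/\eta$ and $K$ and the number of labels are polynomial in $1/\varepsilon$. The difference $q'-q$ is an absolute constant.

*Proof.* Let $\eta=1/p$ for a large integer $p$, and let $M=6p^2+1$.

*Grids.* For each $m\in[M,2M)$ and each residue $i$ modulo $M$ we define a grid. Its *cells* of level $j\ge0$ have as endpoints the integers $mz$ with $z\equiv0\pmod{2^j}$ and $z\equiv i\pmod M$. They have length $2^jmM$, and a cell of positive level is the union of two cells of the previous level. We use only cells inside the padded word.

Every interval $I$ of $w$ with $|I|\ge M^2$ lies in a cell of length at most $(1+\eta^2/3)|I|$. Indeed, choose $j,m$ so that $2^jm$ lies between $|I|/(M-1)$ and $(1+1/M)|I|/(M-1)$. Every multiple of $2^jm$ starts a cell of level $j$ for some $i$.

*Stopping cells.* In each grid, call a cell a *root* if it is maximal, or if its frequency differs by more than $\eta$ from that of the smallest root strictly containing it. A *stopping cell* is a cell of level 0, or a cell one of whose halves is a root. Every cell $Q$ is partitioned by its maximal stopping cells. They have the same smallest enclosing root as $Q$, so their frequencies are within $2\eta$ of $\operatorname{freq}(Q)$.

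Put $E(I)=|I|(1-\|\operatorname{freq}I\|_2^2)\ge0$. For every partition of $I$ into intervals $I_i$,
$$E(I)=\sum_iE(I_i)+\sum_i|I_i|\,\|\operatorname{freq}I_i-\operatorname{freq}I\|_2^2 .$$
By induction, the roots strictly inside a root $R$ have total length at most $(|\Sigma|+1)p^2E(R)$. Hence the stopping cells inside any interval $I$ have total length $O(|\Sigma|p^2|I|)$.

*Gauges.* For an interval $[a,b)$ of length $\ell\ge p$, let $2^j\le\eta\ell<2^{j+1}$. Its *standard gauge* has markers $a-\eta\ell$, $a+\eta\ell$, $b-\eta\ell$ and $b+\eta\ell$, rounded respectively down, up, down and up to odd multiples of $2^j$.

For each stopping cell $J=[a,b)$, we take the standard gauges of $J$, of $[a,a+p|J|)$ and of $[b-p|J|,b)$, whenever they fit in the padded word. For each interval $[a,b)$ of $w$ shorter than $M^2$, we take the gauge $(a,a,b,b)$. Gauges with equal markers are identified. The label of a gauge is the frequency of its middle segment, rounded to precision $\eta$.

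Property (C) follows from the bound on stopping cells. For (S), each position is a marker of only polynomially many gauges, since its 2-adic valuation determines $j$. At most one position of $I$ is a multiple of a power of 2 exceeding $|I|$. The other standard gauges of size at least $|I|$ have $|I|/(3p)\le2^j\le|I|$, so they use polynomially many positions of $I$. The short gauges matter only when $|I|<M^2$.

*Certificates.* A gauge *spans* $[x,y)$ if $m_0\le x\le m_1$ and $m_2\le y\le m_3$. An interval $I$ is *certified for $f$* if it can be partitioned into intervals, each spanned by a gauge whose label is within $20\eta$ of $f$. The first and last parts may instead lie in an outer segment of a gauge whose middle segment is contained in $I$.

Every interval $I$ of $w$ is certified for its own frequency. This is immediate if $|I|<M^2$. Otherwise take a cell $Q\supseteq I$ as above, and intersect its maximal stopping cells with $I$. A cell $J$ contained in $I$ is spanned by its standard gauge. So is $J\cap I$ if $|J|\ge\eta|I|/2$, since then $|J\setminus I|\le\eta|J|$. A shorter end cell lies in an outer segment of one of its two enlarged gauges, whose middle segment is inside $I$.

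Conversely, suppose all gauges of a system are faithful. Each outer segment is then an $O(\eta)$ fraction of its gauge, and each middle segment has frequency within $O(\eta)$ of the label. An interval certified for $f$ therefore has frequency within $O(\eta)$ of $f$. We choose $p$ so that this error is at most $\varepsilon$.

Finally, "certified for some $f\in A$" is a finite disjunction of MSO formulas of constant quantifier rank. Given a frequency sentence true in $w$, relativize it to the positions not labelled $\star$, and substitute these formulas for its frequency atoms. The result holds in our system, hence in every system with the same theory. If the gauges of that system are faithful, $w'$ satisfies the $\varepsilon$-relaxation. ∎

## 4. Rescaling

Let some letters of $\Sigma$ be designated as *flags*. They will record progress along infinite runs.

**Theorem 4.1.** From $\Sigma,q,\varepsilon$ one can compute $c$ such that the following hold for every integer $s\ge c$ and every word $w$ with $|w|\le2^s$.

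(a) The word $w$ is $(q,\varepsilon)$-simulated by a word of length at most $2^{(\log s)^c}$. If $w$ has $f$ flags, this word has at least $\min(f,\lfloor\log s\rfloor)$.

(b) Suppose that $w$ has at least $(\log s)^c$ flags, and that each prefix ending in a flag is at least twice as long as the preceding one. Then there is an infinite word with infinitely many flags, every prefix of which extends to a finite word that $(q,\varepsilon)$-simulates $w$.

For fixed $\Sigma$ and $q$, the number $c$ has an effectively given elementary bound in $1/\varepsilon$.

The proof occupies this section.

### 4.1. Parameters

Fix $w$ and the system of Proposition 3.4, and let $k=3000K$. The notation $O(\cdot)$ hides factors polynomial in $K$ and $|\Sigma|$, and for vectors it bounds the norm. We choose $\delta>0$ small enough relative to these factors and to $\eta$, and then take $s$ large enough relative to everything else. *Rounding* is always to precision $\delta$. A quantity is *polylogarithmic* if it is at most $(\log s)^c$, with $c$ independent of $s$ and $w$. Put
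$$\gamma=s^{k+4},\qquad G=\gamma^2,\qquad B=(k+8)\log G,\qquad\beta=\frac{\delta}{10\log G}.$$

Faithfulness is always proved in the same way. We show that the trace of a new gauge is $\lambda$ times that of an original gauge $g$ with the same label, up to $O(\delta)\lambda|g|$.

Consider at most $k$ gauges crossing a cut, ordered by size. Their *profile* lists, for each gauge $g$:

- its label, and which of its markers precede the cut;
- the rounded value of $\log|g|$;
- its traces to the left and right of the cut, divided by $|g|$ and rounded.

The number of profiles, even multiplied by a polylogarithmic factor, is at most $s^{k+1}$.

### 4.2. Stretching

For an open gauge $g$ of an interval $P$, write $\ell_g=\min(|g|,|P|)$.

**Lemma 4.2.** Let $D:[0,\infty)\to[0,\infty)$ be nondecreasing, with $D(0)=0$ and Lipschitz constant at most $\delta/\log G$. Put $\Lambda(\ell)=2^{D(\log\ell)}$. For every interval $P$ there is a fragment $P^D$ with the same theory, at least as many flags, and only faithful closed gauges, such that
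$$W(P^D)=\Lambda(|P|)\bigl(W(P)+O(\delta)|P|\bigr)$$
and, for every open gauge $g$,
$$\operatorname{tr}(g,P^D)=\Lambda(\ell_g)\bigl(\operatorname{tr}(g,P)+O(\delta)\ell_g\bigr).$$

*Proof.* Put $\rho_j=G^j$. The *bands* are the integers $j\ge1$ with $\gamma\rho_j<|P|$. In band $j$, a gauge is *small* if $|g|\le\rho_j/\gamma$, *large* if $|g|>\gamma\rho_j$, and *medium* otherwise. No gauge is medium in two bands.

*Cycles.* We select disjoint intervals in each band, called *cycles*, starting from the highest band. Divide $P$ into windows of length $\rho_j$. Discard an incomplete window, the windows containing a marker of a large gauge, and those within distance $\rho_j$ of an endpoint of a cycle of a higher band.

Divide each remaining window into $\gamma$ slots. Consider every second slot, excluding the first and the last. If it meets no medium gauge, (C) gives a cut in it crossed by at most $k$ small gauges. Call these cuts *candidates*, and let $x_0$ be the first. Give $x_0$ its own colour. Colour each other candidate $x$ by the profile of its small gauges and the theory of $[x_0,x)$.

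Starting at $x_0$, jump to the last candidate of the current colour, move to the next candidate, and repeat. The nontrivial jumps are the cycles of the window. There are at most $s^{k+1}$ of them.

A cycle $[x,x')$ can be doubled without changing the theory, by substituting $[x_0,x')$ for $[x_0,x)$. At the new seam, left parts of the small gauges at $x'$ are joined to right parts of those at $x$.

Let $u_j(I)$ count the positions of $I\subseteq P$ outside the cycles of band $j$, and suppose $|I|\ge\gamma\rho_j$. By (S) and the bound on the number of cycles, discarded windows occupy a fraction $O(s^{k+2}/\gamma)$ of $I$. Within the other windows, apart from $O(1)$ slots per gap between cycles, every counted position is within distance $2|g|$ of a medium gauge $g$. There are at most $s$ bands, so (C) gives
$$\sum_{j:\ \gamma\rho_j\le|I|}u_j(I)=O(|I|).\tag{1}$$

*Choosing the cycles to double.* Let $\Lambda_j=\Lambda(\rho_j)$ and $1+p_j=\Lambda_j/\Lambda_{j-1}$, so that $0\le p_j\le\delta$. We now proceed from the lowest band upwards. Let $W_j(I)$ be the Parikh vector of $I$ in which a position has multiplicity $2^r$ if it lies in $r$ chosen cycles of bands at most $j$.

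We use the following theorem of [BG81]. If subsets $C_1,C_2,\dots$ of the unit ball of a $d$-dimensional normed space each contain $0$ in their convex hull, one can pick $v_i\in C_i$ so that all partial sums have norm at most $2d$. After scaling, apply it to the sets $\{(1-p_j)v,\,-p_jv\}$, where $v$ runs through the vectors $W_{j-1}$ of the cycles of band $j$. This chooses a fraction $p_j$ of their weight in every interval, up to $O(1)$ times the weight of a heaviest cycle.

By induction on $j$, we get $\|W_j(I)\|\le(1+O(1/\gamma))^j\Lambda_j|I|\le2\Lambda_j|I|$ whenever $|I|\ge\gamma\rho_j$. In the induction step, a cycle has weight at most that of its window, hence at most $2\Lambda_{j-1}\rho_j$.

Gaps between cycles have length at least $\rho_j/\gamma=\gamma\rho_{j-1}$, so this bound for $W_{j-1}$ applies to them. For every interval $I\subseteq P$, it follows that
$$\frac{W_j(I)}{\Lambda_j}-\frac{W_{j-1}(I)}{\Lambda_{j-1}}=O\bigl(\delta u_j(I)+\rho_j\bigr).$$
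Let $|I|\le\ell\le|P|$, and let $j$ be the last band with $\gamma\rho_j<\ell$, or $0$ if there is none. We sum over the bands, apply (1) to an interval of length $\ell$ containing $I$, and use $\Lambda(\ell)/\Lambda_j\le2^{2\delta}$. This gives
$$W_j(I)=\Lambda(\ell)\bigl(W(I)+O(\delta)\ell\bigr).\tag{2}$$

*The fragment.* Double the chosen cycles, from the highest band down, in all copies made so far. Each retained window is still intact when its turn comes, so the theory is preserved.

In a band where $g$ is large, each cycle lies inside one segment of $g$ or outside all of them. In the other bands, a cycle contains $g$, avoids it, or has an endpoint crossed by $g$ as a small gauge. By the spacing of cycles, the last case occurs at most once for each gauge, and never for an open gauge of $P$.

Equation (2), with $\ell=\min(|g|,|P|)$, therefore gives the traces of all gauges away from seams. A gauge at a seam has two parts with matching profiles, and (2) applies to each. Taking $\ell=|P|$ gives the estimate for $W(P^D)$. ∎

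### 4.3. Tails and pieces

A *tail* at a cut is a set $T$ of at most $k$ gauges crossing it, such that every other gauge crossing it is at least $G$ times as large as every member of $T$. Its *size* $\operatorname{sz}T$ is the largest size of a member, or $0$ if it is empty. The tails at a cut form a chain. For $T\ne\emptyset$, let $T^-$ be the preceding tail. Consecutive sizes in $T\setminus T^-$ differ by a factor less than $G$.

A tail is *low* if its size is at most $2^\sigma$, and *high* otherwise. The threshold $\sigma$ is fixed below. An interval $P$ is *short* if $|P|\le2^{\sigma+B}$, and *long* otherwise. Its *potential* $\mu(P)$ is $0$ if it is short, and otherwise
$$\mu(P)=\sum_{t\in P}\Bigl(1+\#\{g: g\text{ covers }t,\ |g|\le|P|/G^3\}\Bigr).$$
By (C), $\mu(P)=O(|P|)$.

**Definition 4.3.** The following notions are defined together, by induction on the number of gauges in the tails.

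1. The empty tail is *good*. A nonempty tail $T$ at $x$ is good if $T^-$ is good and there are cuts $x'<x<x''$, with tails $T'$ and $T''$, such that:
   - both cuts are at distance between $2\operatorname{sz}T$ and $\gamma\operatorname{sz}T$ from $x$;
   - $T'$, $T$ and $T''$ have the same profile, and $(T'')^-$ is good with the same class as $T^-$;
   - $[x',x)$, $[x,x'')$ and $[x',x'')$ have the same theory, and their only open gauges are those of these tails.

   We fix such a choice and call $[x,x'')$ the *loop* of $T$.

2. A *piece* is an interval $P$ with $|P|\ge2^\sigma$, with a good tail of size at most $|P|/G$ at each end. It must have at most $2k+K$ open gauges. Those outside the two tails are called *tight*, and must have size at least $|P|/G^{k+2}$.

3. The *type* of a piece consists of:
   - its theory and the classes of its two tails;
   - its number of flags, capped at $\lfloor\log s\rfloor$;
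   - the rounded values of $W(P)/|P|$ and $\mu(P)/|P|$;
   - for each tight gauge $g$, the rounded values of $\log(\ell_g/|P|)$ and $\operatorname{tr}(g,P)/\ell_g$.

4. The loop of a high good tail $T$, with the tails $T^-$ and $(T'')^-$, is a piece. Its type is the *class* of $T$.

   For a low tail, let $h_1\le h_2\le\cdots$ be the logarithms of its sizes, and put $h_0=h_0^*=0$. Round each difference $h_i-h_{i-1}$ up to a number $\delta(1+\beta)^r$ with $r\in\mathbb N$, and call the result $h_i^*-h_{i-1}^*$. The class of the tail is its profile, with the $h_i^*$ replacing the rounded $h_i$.

A fragment with the theory of the loop of $T$ can be added at $x$, any number of times, to an interval that starts with $[x,x'')$ or ends with $[x',x)$. By the last condition in item 1, this preserves the theory.

The number of low classes is polylogarithmic. A type contains two classes and a polylogarithmic number of choices of other data, and the induction has depth at most $k$. So the numbers of types and classes have a polylogarithmic bound $N$ that does not depend on $\sigma$. We now set
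$$\sigma=(N+2)B/\beta,$$
which is also polylogarithmic.

A cut is *$\rho$-regular* if at most $k$ gauges of size at most $100\rho$ cross it, and all its tails of size at most $\rho/G$ are good. We equip such a cut with the largest of these tails.

**Lemma 4.4.** At least three quarters of the cuts in an interval of length $\rho$ are $\rho$-regular. An interval $P$ with $|P|\ge2^\sigma$ is a piece if each end is $\rho$-regular for some $\rho\in[|P|/100,|P|]$.

*Proof.* By (C), the first condition for regularity fails at no more than a tenth of the cuts. If the second fails, consider the smallest tail $T$ that is not good. Fix its profile and the class of $T^-$, for which there are at most $s^{k+1}$ choices. This fixes $a$ with $a/2^\delta\le\operatorname{sz}T\le a$.

Divide the interval into windows of length $\lfloor\gamma a/2\rfloor$. By (S), the markers of gauges of size at least $\gamma a$ divide each window into $O(1)$ parts. Between two of the cuts under consideration in one part, the only open gauges are those of their tails.

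Let $R$ be the Ramsey number for triangles coloured by theories. No part contains $R$ of these cuts pairwise more than $3a$ apart, because the middle cut of a monochromatic triangle would have a good tail. The total fraction of failures is thus $s^{k+1}O(R/\gamma)<1/10$.

For the second assertion, (S) bounds the number of open gauges larger than $P$, and the others cross one of its ends. If a gauge outside the chosen tail crossed that end and had size below $\rho/G^{k+1}$, a gap of ratio $G$ would occur among the next $k$ sizes. This would give a larger tail of size at most $\rho/G$. ∎

The next lemma supplies the decrease in potential that prevents errors from accumulating.

**Lemma 4.5.** Let $P$ be a long piece and $\rho=\lfloor|P|/G^{k+4}\rfloor$. Then $P$ can be divided at $\rho$-regular cuts into pieces of length between $\rho$ and $4\rho$, called *blocks*. Some blocks, called *free*, are further divided into pieces called *islands*, so that:

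1. every union of consecutive islands of a block is a piece without tight gauges;
2. the non-free blocks and the islands, together called the *children* of $P$, have total potential at most $\mu(P)-|P|/30$.

Adjacent pieces use the same tail at their common cut.

*Proof.* The ends of $P$ are $\rho$-regular, since all gauges of size at most $100\rho$ crossing them belong to its tails.

Call a cut *clear* if no gauge of size in $(\rho/G^2,|P|/G^3]$ crosses it. Lay out intervals of length $\rho$ in $P$, separated from each other and from the ends by gaps of length $\rho$, except that the last gap may have length up to $3\rho$. In each interval choose a $\rho$-regular cut, clear if possible. These cuts define the blocks. A block is free if it is not an end block, both its ends are clear, and it has no tight gauge.

We divide free blocks recursively. A piece $Q$ is left as an island in three cases:

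- it is short;
- it is *dense*, meaning that at least a tenth of it is covered by gauges of size in $(|Q|/G^3,|Q|]$;
- it is *stuck*, meaning that one of its tails has size above $|Q|/(3G)$.

Otherwise Lemma 4.4 gives a regular cut in its middle third that is crossed by no gauge of size in $(|Q|/G^3,|Q|]$. The smaller gauges crossing it form a good tail, and we divide $Q$ there.

By induction, every gauge crossing one of these cuts either belongs to the tail there or has no marker in the block. Indeed, a gauge larger than $Q$ also crosses an end of $Q$, and is too large for the tail at that end. This proves item 1.

The contribution of a position to the potential of its child is at most its contribution to $\mu(P)$. Let $Z$ be the set of positions where it is smaller. Short islands have total length at most $|Z|$, and dense islands at most $10|Z|$. If an interior block boundary is not clear, half of the interval in which it was chosen lies in $Z$. So the blocks adjacent to such boundaries have total length at most $16|Z|$.

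The remaining children are negligible. Any other non-free block is an end block or contains a marker of a gauge larger than $|P|/G^3$. By (S), there are $O(G^3)$ of these. A stuck island has length at most $3\rho/G$ if the responsible tail is at a block boundary, and at most $3|Q|/G^2$ if that tail was created by dividing $Q$. The recursion has depth $O(s)$, so stuck islands have total length $O(|P|/G)$.

Altogether $|P|\le27|Z|+O(|P|/G)$, which proves item 2. ∎

### 4.4. Realizations

Order the types that occur by the length of their shortest piece, and give them ranks $0,1,\dots$. For a piece $Q$ whose type has rank $r$, put
$$\ell(Q)=2^{(1+2\beta)\sigma+rB},\qquad\ell_{\max}=2^{(1+4\beta)\sigma}.$$
By the choice of $\sigma$, we have $2^B\ell(Q)\le\ell_{\max}\le2^{2\sigma}$.For each class, fix a tail $T$ of that class. We assign to its gauges *canonical* sizes and canonical left and right traces.

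- If $T$ is low, scale the traces of its $i$th gauge so that its size becomes $2^{h_i^*}$.
- If $T$ is high, with loop $L$, scale the gauges of $T\setminus T^-$ by $\ell(L)/|L|$. For the others, use the data of the class of $T^-$.

A canonical left trace and the matching right trace add up to a multiple of the tr)ace of an original gauge, so they form a faithful gauge.

**Definition 4.6.** Let $P$ be a piece and $\lambda=\ell/|P|$. A *realization of $P$ of size $\ell$* is a fragment $X$ with the theory of $P$, only faithful closed gauges, and at least the capped number of flags of $P$, such that:

- **(R1)** $\|W(X)-\lambda W(P)\|\le\delta\lambda\,(c_0|P|+c_1\mu(P))$;
- **(R2)** $\|\operatorname{tr}(g,X)-\lambda\operatorname{tr}(g,P)\|\le c_2\delta\lambda\ell_g$ for every tight gauge $g$;
- **(R3)** the trace of each tail gauge differs from its canonical trace on that side by at most $c_3\delta$ times its canonical size.

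A *copy* of $P$ is a realization of any piece of the same type.

The constants $c_0,c_1,c_2,c_3$ are $O(1)$ and will be chosen in this order, before $\delta$. A copy of $P$ satisfies (R3), and satisfies (R1) and (R2) with additional errors $O(\delta)\lambda|P|$ and $O(\delta)\lambda\ell_g$. Its length is at most $2\ell$. Here and in the next proof, hidden constants do not depend on the $c_i$.

**Lemma 4.7.** Let $P$ be a piece and $\ell\ge2^{(1+2\beta)\sigma}$, with $\ell\le\ell_{\max}$ if $P$ is short. Suppose that every piece $Q$ shorter than $P$

- satisfies $\ell(Q)\le2^{-B}\ell$ and has copies of all sizes in $[\ell(Q),\ell_{\max}]$, and
- has copies of all sizes in $[\ell(Q),\ell/2]$ if $|Q|\ge2^{-B}|P|$.

Then $P$ has a realization of size $\ell$.

*Proof.* Let $\lambda=\ell/|P|$. We first build a *core* with the theory of $P$. At each end, the gauges of a tail $T_0\subseteq T$ will have canonical traces, where $T$ is the tail of $P$ there. The traces of all other open gauges will be scaled by $\lambda$. We then correct the ends.

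*The core of a short piece.* Let $T_0$ be the largest low tail contained in $T$. We have $\beta\sigma\le\log\lambda\le4\beta\sigma$, so Lemma 4.2 applies to
$$D(h)=\log\lambda\cdot\min\bigl(1,\ h/(\sigma-B)\bigr).$$
Every open gauge outside the tails $T_0$ has size at least $2^{\sigma-B}$. In $P^D$, these gauges and the Parikh vector are therefore scaled by $\lambda$, with relative error $O(\delta)$.

Suppose $T_0\ne\emptyset$, and let $L$ be its loop. By the definition of low classes, there is a nondecreasing $\beta$-Lipschitz function $D^*\le\beta\sigma$ with $D^*(0)=0$ and $h_i+D^*(h_i)=h_i^*+O(\delta)$. Put $m=\lceil\sigma\rceil$ and $D_i=(1-i/m)D^*+(i/m)D$. Consecutive functions $D_i$ differ by at most $\delta$. At the left end we prepend
$$L^{D_0}L^{D_1}\cdots L^{D_m},$$
and at the right end we append the corresponding factors in the opposite order.

This preserves the theory. At each junction, the two parts of a gauge have matching profiles and are scaled by factors that agree up to $1+O(\delta)$, so the gauge is faithful. The outermost traces are canonical up to relative error $O(\delta)$.

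The added length is $O(\sigma\lambda\gamma\operatorname{sz}T_0)\le\delta\lambda G\operatorname{sz}T_0$. Both $P$ and every other gauge crossing this end have size at least $G\operatorname{sz}T_0$, so their relative errors remain $O(\delta)$.

*The core of a long piece.* Apply Lemma 4.5, and let $T_0$ be the tail used by the end block. Let $\ell_0$ be the largest value of $\ell(Q)$ over pieces $Q$ shorter than $P$. Then $\lambda\rho\ge G^4\ell_0/2$. Replace each non-free block $Q$ by a copy of size $\lambda|Q|$.

In a free block, treat in the same way the at most $4G$ islands of length at least $\rho/G$. Call the other islands *minor*. They may be too small to be scaled by $\lambda$, so we reproduce their total Parikh vector by iteration.

Colour each island boundary by the class of its tail and the theory of the preceding part of the block. The start of the block has its own colour. A minor island is *recurrent* if the colour of its left end occurs again later in the block. The number of colours is polylogarithmic, so non-recurrent minor islands have total length at most $\rho/\gamma$.

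For each type $\tau$ of recurrent minor islands, let $n_\tau$ be their total length. Choose one of them, $[x,y)$, and a boundary $x'\ge y$ with the colour of $x$. Form a cycle consisting of a copy of $[x,y)$ of size $G\ell_0$, followed, if $x'>y$, by a copy of $[y,x')$ of size $\ell_0$. Insert $\lfloor\lambda n_\tau/(G\ell_0)\rfloor$ repetitions of this cycle at $x$. Equality of colours shows that the theory is preserved.

The insertion points and the non-minor islands divide the rest of the block into $O(G)$ unions of islands. Replace each by a copy of size $\ell_0$. All junctions inside the block join canonical traces of the same class, so they create only faithful gauges.

A copy of $[x,y)$ is a copy of every island of type $\tau$. The copies of size $\ell_0$, the integer parts and the non-recurrent islands contribute an error $O(G^2\ell_0+\lambda\rho/\gamma)=O(\delta)\lambda\rho$. Hence the fragment replacing any block $Q$, free or not, has Parikh vector $\lambda W(Q)$ up to an error of
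$$\delta\lambda\sum_{Q'\subseteq Q\text{ a child}}\bigl(c_0|Q'|+c_1\mu(Q')\bigr)+O(\delta)\lambda|Q|.\tag{3}$$
Summing over the blocks and using Lemma 4.5, the error for the core is at most
$$\delta\lambda\bigl(c_0|P|+c_1\mu(P)\bigr)-\frac{c_1\delta\lambda|P|}{30}+O(\delta)\lambda|P|.\tag{4}$$

It remains to check the gauges crossing block boundaries. Those in a tail at an interior boundary are faithful by (R3). Apart from the tails $T_0$, any other such gauge $g$ is tight in every block containing one of its markers, and these blocks are not free. Apply (R2) to them and (3) to the blocks between its markers. This shows that its trace is scaled by $\lambda$, with error $O((c_0+c_1+c_2)\delta)\lambda\min(|g|,|P|)$. In particular, it is faithful if it is closed in $P$.

For a tight gauge of $P$ we need a bound independent of $c_2$. Here $\ell_g\ge G^2\rho$, so the blocks containing its markers contribute only $O(\lambda\ell_g/G^2)$. By (3), its error is $O((c_0+c_1)\delta)\lambda\ell_g$.

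*Correcting the ends.* Let $T_0\subset T_1\subset\dots\subset T_r=T$ be the successive tails at one end. In both cases above, each $T_i$ with $i\ge1$ is high. Its loop $L_i$ satisfies $2^{-B}|P|\le|L_i|\le|P|/\gamma$, so $L_i$ has copies of every size between $\ell(L_i)$ and $\lambda|L_i|$.

For $i=1,\dots,r$ in turn, attach a sequence of copies of $L_i$ on the outside. Going outwards, their sizes decrease from $\lambda|L_i|$ to $\ell(L_i)$ by factors $2^\delta$, the last factor being possibly smaller. The theory is preserved.

At each new junction, the gauges of $T_{i-1}$ have canonical traces on both sides, up to $O((c_2+c_3)\delta)$. Those of $T_i\setminus T_{i-1}$ are scaled by nearly equal factors on the two sides, by (R2). So all are faithful. In the outermost copy, the gauges of $T_{i-1}$ satisfy (R3), and those of $T_i\setminus T_{i-1}$ are canonical up to $O(c_2\delta)$.

The added length is $O(\lambda\gamma\operatorname{sz}T_i/\delta)\le\delta\lambda G\operatorname{sz}T_i$. As before, this adds only $O(\delta)$ to the relative errors of $P$ and of the larger gauges.

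Finally, choose $c_0$ to cover the error for short pieces, and $c_1$ so that the negative term in (4) absorbs all the $O(\delta)\lambda|P|$ terms. This gives (R1). Then choose $c_2$ for (R2) and $c_3$ for (R3). No step decreases the capped number of flags. ∎

**Proposition 4.8.** Every piece of length at least $2^{2\sigma}$ has copies of all sizes $\ell\ge2^{2\sigma}$.

*Proof.* Apply Lemma 4.7 to a shortest piece of each type, in order of rank. Shorter pieces have smaller rank, so every piece $Q$ has copies of all sizes in $[\ell(Q),\ell_{\max}]$.

For larger sizes, let $\mathcal T_i$ be the set of types of pieces longer than $2^{\sigma+(i+1)B}$. These sets decrease, so $\mathcal T_i=\mathcal T_{i+1}$ for some $i\le N$. We show by induction on $\lceil\log\ell\rceil$ that pieces with a type in $\mathcal T_i$ have copies of every size $\ell\ge\ell_{\max}$.

Each such type has a representative $P$ longer than $2^{\sigma+(i+2)B}$. This piece is long, and every piece of length at least $2^{-B}|P|$ has its type in $\mathcal T_i$. So Lemma 4.7 applies. The proposition follows because $(N+1)B<\sigma$. ∎

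### 4.5. Proof of Theorem 4.1

(a) If the padded word is shorter than $2^{2\sigma}$, take $w$ itself. Otherwise the whole system is a piece with empty tails. A copy of size $2^{2\sigma}$ has length at most $2^{2\sigma+1}$, and Proposition 3.4 gives the required word.

(b) Let $o$ be the cut at which $w$ begins. For each $j$ with $2^{2\sigma+2}\le2^j\le|w|/2$, choose a $2^{j-2}$-regular cut on each side of $o$, at a distance between $2^j$ and $\frac54 2^j$. They delimit nested pieces $P_j$. By Lemma 4.4, the two parts of each $P_{j+1}\setminus P_j$ are pieces, as are the two parts outside the last $P_j$. Call these the *side pieces*. Proposition 4.8 applies to all of them.

Since the positions of flags double, the first $P_j$ contains $O(\sigma)$ flags, and each side piece contains $O(1)$. For $c$ large enough, we can therefore select $N+1$ indices that are at least $B$ apart and separated by flags. Two of them give pieces $P\subset P'$ of the same type, with $|P|\le|P'|/G^{k+4}$ and a flag in $P'\setminus P$.

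Define a *weak copy* like a realization, but with error bounds $c_4\delta\lambda|P|$ in (R1) and $c_4\delta\lambda\ell_g$ in (R2). Take a weak copy of $P$ with factor $\lambda\ge1$, and surround it with copies of the side pieces of $P'\setminus P$, all with factor $\lambda$.

The result has the theory of $P'$, and its closed gauges are faithful, as at the block boundaries in Lemma 4.7. The old copy is negligible compared with $P'$ and its tight gauges. The new relative errors in (R1) and (R2) are thus $O(\delta)$, with a constant independent of $c_4$. Since $P$ and $P'$ have the same type, a suitable $c_4=O(1)$ makes the result a weak copy of $P$, with factor $\lambda|P'|/|P|$.

Starting with $\lambda=1$, we iterate this construction. Each step adds only $\star$'s on the left, and on the right a word over $\Sigma$ containing a flag. The parts over $\Sigma$ converge to an infinite word with infinitely many flags.

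Any one of these weak copies can instead be surrounded by copies of all the side pieces outside $P$, with its own factor. This gives a system with the original theory and only faithful gauges. Proposition 3.4 then supplies the required finite extension.

For the bound on $c$, note that $K$, $k$ and $1/\delta$ are polynomial in $1/\varepsilon$, and the number of theories is elementary in it. So are the Ramsey number $R$, the exponents in the polylogarithmic bounds, and the threshold on $s$. All these bounds are effective. ∎

## 5. Satisfiability over finite words

### 5.1. Small models

Theorem 4.1 shortens words so drastically that it can be iterated with summable errors.

**Lemma 5.1.** Given $\Sigma,q,\varepsilon$, let $c$ be as in Theorem 4.1. One can compute integers $s\ge c$ and $n\ge(\log s)^c$ such that every finite word is $(q,\varepsilon)$-simulated by a word of length at most $2^s$. If the first word has at least $n$ flags, so does the second.

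*Proof.* Let $t_0=1$, $t_{j+1}=2^{t_j}$ and $s_j=t_j^{\,t_{j-3}}$. By the elementary bound in Theorem 4.1, we can compute $J$ such that:

- $\sum_{j\ge J}2/j^2\le\varepsilon$ and $c\le t_{J-3}$;
- for all $j\ge J$, the constant for error $1/j^2$ is at most $t_{j-3}$, and $(\log s_j)^{t_{j-3}}\le t_j$.

For $j\ge J$, one application of part (a) with error $1/j^2$ reduces a length bound $2^{t_{j+1}}$ to $2^{s_j}$. It preserves the number of flags up to $t_j$. A second application reduces the bound to $2^{t_j}$, and preserves flags up to $t_{j-1}$.

Start from any sufficiently large $j$, and stop when the bound $2^{s_J}$ is reached. Take $s=s_J$ and $n=t_J$. ∎

**Theorem 5.2.** Given an $\mathsf{MSO}^\sharp$ sentence $\varphi$ and rationals $\theta<\theta'$, one can compute a bound such that, if $\varphi^\theta$ has a finite model, then $\varphi^{\theta'}$ has a model of at most that length. Hence an algorithm either finds a finite model of $\varphi^{\theta'}$ or establishes that $\varphi^\theta$ has none.

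*Proof.* Let $\kappa=(\theta'-\theta)/3$. On an interval $I$, a constraint of $\varphi^\theta$ reads $\alpha\cdot W(I)+\theta|I|\ge b$, or the same with a strict inequality. For $|I|\le|b|/\kappa$, express it exactly in first-order logic. For longer intervals, replace it by $\alpha\cdot\operatorname{freq}(I)+\theta\ge-\kappa$.

The resulting frequency sentence is implied by $\varphi^\theta$. If $\varepsilon\|\alpha\|_\infty\le\kappa$ for all constraints, its $\varepsilon$-relaxation implies $\varphi^{\theta'}$. Apply Lemma 5.1, and test all words up to the bound. ∎

### 5.2. Undecidability

The linear tolerance cannot be replaced by a smaller power of the length.

**Theorem 5.3.** Fix $0<\nu<1$, and relax each constraint on an interval of length $n$ by $n^\nu$. No algorithm separates the $\mathsf{MSO}^\sharp$ sentences that have a finite model from those whose relaxation has none.

*Proof.* Consider a deterministic two-counter machine started with zero counters. Choose a multiple $b$ of 4 with $(4b)^\nu\le b/2$, and a large integer $m$.

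We encode the $j$th configuration by its instruction and three blocks of letters, of lengths $x_j,y_j,z_j$. Consecutive configurations use different letters. A regular condition imposes $x_1=y_1=z_1=m$, the control flow, and a final halting instruction. Counting constraints on two consecutive configurations impose
$$x_{j+1}=bx_j,\qquad y_{j+1}=4^dby_j,\qquad z_{j+1}=4^{d'}bz_j,$$
where $d,d'\in\{-1,0,1\}$ are the counter updates. The branches of a zero test require $y_j\le2x_j$ and $y_j\ge2x_j$ respectively, and similarly for $z_j$. A halting computation gives a model.

Conversely, consider a model of the relaxation. Suppose its first $j$ configurations follow the true computation, with lengths within ten percent of their intended values. The next two-configuration window has length $O(m(4b)^j)$, with constants depending only on $b$ and $\nu$. Its tolerance is therefore $O(m^\nu(b/2)^j)$. The intended lengths at step $j+1$ are at least $mb^j$, so the new relative error is $O(m^{\nu-1}2^{-j})$.

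For large $m$, these errors accumulate to less than ten percent. The intended ratios $y_j/x_j$ and $z_j/x_j$ are either 1 or at least 4, so every test is answered correctly. Hence the machine halts. ∎

## 6. Model checking

For infinite runs, we use Lemma 5.1 to bound a finite witness, and Theorem 4.1(b) to turn a witness into a run.

**Theorem 6.1.** There is an algorithm that, given a state of a Kripke structure, a $\mathsf{CLTL}_\pm$ formula $\varphi$ and rationals $\theta<\theta'$, terminates with one of the following correct statements:

- no run from the state satisfies $\varphi^\theta$;
- some run from the state satisfies $\varphi^{\theta'}$.

The same holds for satisfiability over infinite words.

*Proof.* Put $\varphi$ in normal form. A letter consists of a state, a set of sub-formulas, one of two colours, and a bit saying whether it is a flag. In constraints, read $\sharp\chi$ as the number of letters containing $\chi$, and $\sharp\top$ as the length. Consider the following conditions on a finite word, with constraints at tolerance $\theta$.

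1. The states form a path from the given state, and the first letter contains $\varphi$.
2. Every literal in a letter is true of its state. A conjunction is accompanied by both operands, and a disjunction by at least one. A formula $\mathsf X\chi$ is followed by $\chi$ in the next letter, if there is one.
3. If position $i$ contains $\chi\,\mathsf U_{[C]}\psi$ and at least two flags follow $i$, this formula has a witness position before the second of them.
4. If position $i$ contains the dual of such a formula, its universal condition holds for every position $j\ge i$ of the word.
5. Consecutive flags have different colours. The colour of each flag has frequency at least $0.9$ in the prefix ending at that flag.

In conditions 3 and 4, operands are evaluated by membership in letters. As in Theorem 5.2, we obtain a frequency sentence $\Phi$ implied by these conditions. Choose $\varepsilon\le1/10$ so that its $2\varepsilon$-relaxation implies conditions 1–4 at tolerance $\theta'$.

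Take $s$ and $n$ from Lemma 5.1 for the quantifier rank of $\Phi$. The algorithm searches for a word of length at most $2^s$, with at least $n$ flags, that satisfies the $\varepsilon$-relaxation of $\Phi$.

Suppose that a run satisfies $\varphi^\theta$. Label it by the sub-formulas that hold at tolerance $\theta$. Choose infinitely many flags, so far apart that every Until obligation arising up to one flag has a witness before the next. If they are sufficiently far apart, alternating the colours between flags also ensures condition 5. Every prefix then satisfies $\Phi$. By Lemma 5.1, applied to a prefix with $n$ flags, the search succeeds.

Conversely, suppose it succeeds. The relaxed condition 5 forces each flagged prefix to be at least twice as long as the preceding one. Theorem 4.1(b) gives an infinite word with infinitely many flags, all of whose prefixes extend to models of the $2\varepsilon$-relaxation of $\Phi$.

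Each instance of conditions 1–4 is determined by a finite prefix, so the infinite word satisfies them at tolerance $\theta'$. Its states form a run, and every Until obligation has a witness. Counted sub-formulas have nonnegative coefficients, so induction on formulas shows that $\chi^{\theta'}$ holds wherever a letter contains $\chi$. The run thus satisfies $\varphi^{\theta'}$.

For satisfiability, use the complete graph on the valuations of the atomic propositions of $\varphi$. ∎

**Theorem 6.2.** Given a Kripke structure, a $\mathsf{CCTL}^*_\pm$ state formula $\varphi$ and rationals $\theta<\theta'$, one can compute a set $S_\varphi$ of states such that
$$\{v:v\models\varphi^\theta\}\ \subseteq\ S_\varphi\ \subseteq\ \{v:v\models\varphi^{\theta'}\}.$$

*Proof.* We use induction on the normal form. Literals, conjunctions and disjunctions are immediate.

For $\mathsf E\psi$ or $\mathsf A\psi$, replace each maximal state sub-formula $\chi$ of $\psi$ by a new proposition that is true exactly on $S_\chi$. This includes sub-formulas inside constraints, while $\sharp\top$ is kept. All replaced occurrences are positive, so it suffices to treat the resulting linear-time formula, which we still call $\psi$.

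For $\mathsf E\psi$, apply Theorem 6.1 at each state, and retain the states where it reports a run. For $\mathsf A\psi$, apply it to $\neg\psi$ with tolerances $-\theta'<-\theta$, and retain the states where it reports none. ∎

The *margin* of $\varphi$ at a state is the infimum of the tolerances $\theta$ at which $\varphi^\theta$ holds there. A negative margin means that the formula survives some tightening. A positive one measures how much relaxation it needs.

**Corollary 6.3.** The margin of a $\mathsf{CCTL}^*_\pm$ state formula, when finite, can be computed to any precision. Moreover, there is a procedure for exact model checking that is always correct and terminates whenever the margin is not zero.

*Proof.* Each call to Theorem 6.2 shows that the margin is at least $\theta$ or at most $\theta'$. This suffices to bracket a finite margin, and then to approximate it by trisection.

For exact model checking, use the pairs $(-1/i,0)$ and $(0,1/i)$ for $i=1,2,\dots$. Accept if the state is retained for the first pair, and reject if it is not retained for the second. If the margin is nonzero, one of these eventually happens. ∎

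## 7. Conclusion

With any positive tolerance proportional to the length of a segment, counting LTL and counting CTL\* can be model-checked on all finite Kripke structures. This includes the logics $\mathsf{CCTL}_{\wedge\pm1}$ and $\mathsf{CCTL}_{\wedge\pm}$ shown undecidable in [LMP13]. Their undecidability is confined to instances of margin exactly zero.

The bounds obtained here are far too large for practical use, and we have not determined the complexity of these problems. Our MSO result concerns finite words and counts letters, not quantified sets. We also leave open whether a tolerance makes branching-time satisfiability decidable, and we do not treat counting variables whose scope crosses path quantifiers.
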